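\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{Exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\half}{\tfrac12}

\title{Selecting Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a degenerate solution of a composite optimization problem, the prox-linear method reveals some actively sufficient sets and misses others. We determine how it chooses. We assume a polyhedral outer function, transversality, and quadratic growth, but neither strict complementarity nor a unique multiplier. If the prox parameter $\mu$ exceeds the largest Lagrangian curvature $L$, the iterates converge either quadratically or at an exact linear rate. In the second case, the method selects multipliers whose curvature in the direction of approach is as close as possible to $\mu/2$. This rule has a converse. It gives the exact worst-case local rate, which can equal $1/2$ over a whole interval of values of $\mu$, and it shows that the multipliers converge generically when $\mu>2L$. The threshold $L$ is sharp: arbitrarily close below it, the active sets can be chaotic, even for a maximum of two strongly convex quadratics in the plane.
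\end{abstract}

\section{Introduction}

Consider the composite problem $\min_x h(c(x))$ and, for a fixed parameter $\mu>0$, the prox-linear iteration
\begin{equation}\label{sub}
x_{k+1}=\Phi(x_k):=\mathop{\rm argmin}_y\Big\{h\big(c(x_k)+\nabla c(x_k)(y-x_k)\big)+\frac\mu2|y-x_k|^2\Big\}.
\end{equation}
Write $c_k=c(x_k)+\nabla c(x_k)(x_{k+1}-x_k)$. We call $(x_k,v_k)$ a {\em prox-linear sequence} if it satisfies the optimality conditions
\begin{equation}\label{opt}
v_k\in\partial h(c_k),\qquad \nabla c(x_k)^*v_k+\mu(x_{k+1}-x_k)=0.
\end{equation}
We work near a point $\bar x$, using the notation
\[
J=\nabla c(\bar x),\quad B=\nabla^2c(\bar x),\quad H(v)=\nabla^2\ip{v}{c}(\bar x),\quad D=\partial h(c(\bar x)).
\]
The {\em multiplier set} and the {\em critical cone} are
\[
\Lambda=\{v\in D:J^*v=0\},\qquad K=\{w:\ip{d}{Jw}\le0\mbox{ for all }d\in D\}.
\]
The following hypothesis stands throughout.

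\begin{assumption}\label{blanket}
The function $h\colon\R^m\to\R\cup\{+\infty\}$ is convex and polyhedral. The map $c\colon\R^n\to\R^m$ is continuously differentiable, with a Lipschitz second derivative near $\bar x$. The set $\Lambda$ is nonempty and bounded, and
\begin{equation}\label{qg}
Q(w):=\max_{v\in\Lambda}\,\ip{w}{H(v)w}>0\quad\mbox{for all nonzero }w\in K.
\end{equation}
\end{assumption}

Boundedness of $\Lambda$ is the transversality condition of \cite{LW}, and (\ref{qg}) is equivalent to quadratic growth of $h\circ c$ at $\bar x$ \cite[Chapter 13]{RW}. In nonlinear programming, transversality is the Mangasarian-Fromovitz condition, $H(v)$ is the Hessian of the Lagrangian, and (\ref{sub}) is sequential quadratic programming with the matrix $\mu I$.

Lewis and Wright \cite{LW} call a set $G\subset\gph(\partial h)$ {\em actively sufficient} if it contains $(c(\bar x),v)$ for some $v\in\Lambda$. A prox-linear sequence with $x_k\to\bar x$ {\em reveals} a closed set $G$ if $\dist((c_k,v_k),G)\to0$. They prove that revealed sets are actively sufficient, and they give an example, involving two tangent circles, in which one actively sufficient set goes unrevealed. We ask: {\em which sets does the method reveal?} The sequence $(v_k)$ is bounded, so $G$ is revealed exactly when it contains $(c(\bar x),v)$ for every cluster point $v$. Our task is therefore to locate these cluster points in the polytope $\Lambda$.

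The answer involves curvature. For a unit vector $w$, define the interval
\[
I(w)=\{\ip{w}{H(v)w}:v\in\Lambda\}.
\]
Let $K^+=\{p:\ip{p}{w}\ge0\mbox{ for all }w\in K\}$, and set
\[
L=\max\{\ip{w}{H(v)w}:v\in\Lambda,\ w\in\spn K,\ |w|\le1\}.
\]

\begin{definition}
A unit vector $w\in K$ and a multiplier $v\in\Lambda$ form an {\bf eigenpair}, with {\bf eigenvalue} $\lambda=\ip{w}{H(v)w}$, if $H(v)w-\lambda w\in K^+$. The eigenpair is {\bf preferred} if $\lambda$ is the point of $I(w)$ nearest to $\mu/2$.
\end{definition}

When $K$ is a subspace, $w$ is an ordinary eigenvector of the reduced Hessian.

Our main result, Theorem \ref{main}, concerns parameters $\mu>L$. Unless the iterates converge quadratically, every cluster point of the pairs $\big((x_k-\bar x)/|x_k-\bar x|,\,v_k\big)$ is a preferred eigenpair. All these eigenpairs have the same eigenvalue $\lambda$, and the ratio of successive errors tends to $\rho=1-\lambda/\mu$. There are thus three regimes.
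\begin{itemize}
\item If $\rho>\half$, the selected multipliers {\em maximize} curvature along $w$.
\item If $\rho<\half$, they {\em minimize} it.
\item If $\rho=\half$, they make $\mu/2$ an eigenvalue. They may then lie in the relative interior of $\Lambda$, and move with $\mu$ while the rate stays fixed.
\end{itemize}
We deduce the exact worst-case rate (Corollary \ref{rate}) and a generic convergence result for the multipliers (Corollary \ref{generic}). Every preferred eigenpair occurs for some map with the same second-order expansion (Theorem \ref{converse}), and the threshold $L$ is sharp (Theorem \ref{chaos}).

Linear convergence of (\ref{sub}) has a long history: see Wiest and Polak \cite{WP} for minimax problems, Anitescu \cite{An} for degenerate nonlinear programs, and Drusvyatskiy and Lewis \cite{DL} for composite problems. Those results are upper bounds on the rate. Convergence of $(v_k)$ is proved in \cite{LW2} under a condition that makes $\Lambda$ a singleton. Identification for degenerate primal-dual problems is studied in \cite{Diaz}, and the results of \cite{WMF} show that in settings like ours there may be no identifiable manifold on which to apply smooth theory. For smooth gradient dynamics, limiting directions are analyzed in \cite{KMP,BBMS}.

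Two known phenomena resemble our selection rule. In sensitivity analysis, a directional perturbation picks out a face of $\Lambda$ \cite{BS}. Closer still, Newton-type methods tend to be attracted to ``critical'' multipliers, at which the reduced Hessian is singular, and then typically converge with ratio $\half$ \cite{IS,IU}. Our third regime is a first-order counterpart, with the eigenvalue $\mu/2$ in place of zero. We know of no earlier description of the multipliers selected by (\ref{sub}).

To lighten notation, in general proofs we translate so that $\bar x=0$, $c(0)=0$, and $h(0)=0$. Near the origin, $h$ is then the support function of $D$. The vertices of $\Lambda$ are $v^1,\ldots,v^N$, the projection onto a closed convex set $S$ is $\Pi_S$, and $C$ denotes a constant that may change from line to line. Until Section \ref{sec:examples} we assume $\mu>L$, and we put $a=1-L/\mu>0$.

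\section{A homogeneous model}

Let $A(v)=I-H(v)/\mu$. We say that a pair $(y,v)\in K\times\Lambda$ {\em solves the model at} $x\in\R^n$ if
\begin{subequations}\label{model}
\begin{align}
&p:=y-A(v)x\in K^+,\qquad \ip{p}{y}=0,\label{m1}\\
&\ip{(A(v')-A(v))x}{y-x/2}\ge0\quad\mbox{for all }v'\in\Lambda.\label{m2}
\end{align}
\end{subequations}
These are the saddle point conditions for $\half|y|^2-\ip{A(v)x}{y-x/2}$ on $K\times\Lambda$. That function is strongly convex in $y$ and affine in $v$, and $\Lambda$ is compact, so solutions exist.

Take a unit vector $w\in K$, a number $\rho>0$, and $\lambda=\mu(1-\rho)$. For $x=w$ and $y=\rho w$ we have $\mu p=H(v)w-\lambda w$. Given (\ref{m1}), condition (\ref{m2}) then reads $(\mu/2-\lambda)(\lambda'-\lambda)\le0$ for all $\lambda'\in I(w)$. Hence
\begin{equation}\label{fixed}
\begin{array}{c}
(\rho w,v)\mbox{ solves the model at }w\mbox{ if and only if}\\
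(w,v)\mbox{ is a preferred eigenpair with eigenvalue }\mu(1-\rho).
\end{array}
\end{equation}
By (\ref{qg}), the eigenvalue of any preferred eigenpair lies in $(0,L]$.

\begin{lemma}\label{stable}
Suppose $(\bar y,\bar v)$ solves the model at $x$, and $(y,v)\in K\times\Lambda$ satisfies
\[
\ip{y-A(v)x}{\bar y-y}\ge-\epsilon,\qquad \ip{(A(\bar v)-A(v))x}{y-x/2}\ge-\epsilon.
\]
Then $|y-\bar y|^2\le2\epsilon$. Consequently $T(x):=\bar y$ is well defined. The map $T$ is positively homogeneous, and
\[
|T(x)|\le C|x|,\qquad |T(x)-T(x')|^2\le C(|x|+|x'|)\,|x-x'|.
\]
\end{lemma}
\begin{proof}
For the first claim, add the two given inequalities to
\[
\ip{\bar y-A(\bar v)x}{y-\bar y}\ge0\quad\mbox{and}\quad\ip{(A(v)-A(\bar v))x}{\bar y-x/2}\ge0.
\]
Taking $\epsilon=0$ gives uniqueness. Homogeneity is clear, and the bound on $|T(x)|$ holds because $\bar y=\Pi_KA(\bar v)x$. Finally, a solution at $x'$ satisfies the hypotheses at $x$ with $\epsilon=C(|x|+|x'|)|x-x'|$.
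\end{proof}

The next lemma shows that the model describes both the step and its multiplier.

\begin{lemma}\label{approx}
The map $\Phi$ is well defined near $0$, where
\[
\Phi(x)=T(x)+O(|x|^{3/2}),\qquad \dist(\Phi(x),K)=O(|x|^2).
\]
If $(x_k,v_k)$ is a prox-linear sequence with $0\ne x_k\to0$, then $(v_k)$ is bounded. For every cluster point $(w,v)$ of $(x_k/|x_k|,v_k)$, the pair $(T(w),v)$ solves the model at $w$.
\end{lemma}
\begin{proof}
Let $t=|x|$ be small. By \cite[Theorem 6.2]{LW}, the subproblem at $x$ has a solution $y=O(t)$. It is unique by strong convexity, and has a multiplier $v$ because $h$ is polyhedral. Put $u=c(x)+\nabla c(x)(y-x)$. Then $F=\partial h(u)$ is the face of $D$ on which $\ip{\cdot}{u}$ is largest.

From (\ref{opt}) we get $|J^*v|\le Ct(1+|v|)$, and Hoffman's error bound \cite{Hof} gives $\dist(v,\Lambda)\le C|J^*v|$. Since $\Lambda$ is bounded, $v=O(1)$ and $J^*v=O(t)$. The sets $J^*F$ are closed and finite in number, so $0\in J^*F$ once $t$ is small. Hoffman's bound, applied within $F$, now provides $\hat v\in F\cap\Lambda$ with $|v-\hat v|=O(t)$. Taylor expansion gives
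\begin{equation}\label{taylor}
u=Jy+B[x,y-x/2]+O(t^3),
\end{equation}
and shows that the vector $\hat p=-J^*v/\mu\in K^+$ satisfies
\begin{equation}\label{a1}
\hat p=y-A(\hat v)x+O(t^2).
\end{equation}

We use the inequality $\ip{d-\hat v}{u}\le0$, valid for all $d\in D$, in three ways. First, finitely many vectors $d\in D$ suffice to define $K$, and for each of them we obtain $\ip{d}{Jy}\le Ct^2$. Hence $\dist(y,K)=O(t^2)$, by Hoffman's bound again. Second, equality holds for $d=v$, so
\begin{equation}\label{a2}
\mu\ip{\hat p}{y}=\ip{v-\hat v}{u-Jy}=O(t^3).
\end{equation}
Third, the choice $d=v'\in\Lambda$ gives
\begin{equation}\label{a3}
\ip{(A(v')-A(\hat v))x}{y-x/2}\ge-Ct^3.
\end{equation}
By (\ref{a1})--(\ref{a3}), Lemma \ref{stable} applies to $(\Pi_Ky,\hat v)$ with $\epsilon=Ct^3$, so $y=T(x)+O(t^{3/2})$. For the last claim, divide (\ref{a1}) by $t$, divide (\ref{a2}) and (\ref{a3}) by $t^2$, and take limits.
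\end{proof}

Our analysis rests on one family of inequalities. For $s\in[0,1]$, write
\[
q^s_v(x)=\ip{x}{A(v)x}-s|x|^2.
\]
Given a solution $(y,v)$ of the model at $x\in K$, with $p$ as in (\ref{m1}), define the {\em gain}
\begin{equation}\label{gain}
\Gamma_s=|y-sx|^2+(2s-1)\,q^s_v(x)+2s\ip{p}{x}.
\end{equation}

\begin{lemma}\label{key}
If $(y,v)$ solves the model at $x\in K$, then for all $v'\in\Lambda$ and $s\in[0,1]$,
\[
q^s_{v'}(y)\ \ge\ s(1-s)\,q^s_{v'}(x)+s\,\Gamma_s.
\]
\end{lemma}
\begin{proof}
With $A'=A(v')$, we have the identity
\[
\ip{y}{A'y}=\ip{y-sx}{A'(y-sx)}+s\ip{A'x}{2y-x}+s(1-s)\ip{x}{A'x}.
\]
The first term on the right is nonnegative, because $y-sx\in\spn K$ and $\mu>L$. By (\ref{model}),
\[
\ip{A'x}{2y-x}\ge\ip{A(v)x}{2y-x}=2|y|^2-\ip{x}{A(v)x}.
\]
Therefore
\[
q^s_{v'}(y)-s(1-s)q^s_{v'}(x)\ge s\big(|y|^2-\ip{x}{A(v)x}+s(1-s)|x|^2\big).
\]
The expression in parentheses equals $\Gamma_s$, as we see by substituting $\ip{x}{y}=\ip{x}{A(v)x}+\ip{p}{x}$ into (\ref{gain}).
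\end{proof}

The choice $s=1$ gives local linear convergence in the form we need.

\begin{lemma}\label{linear}
There is a number $\beta\in(0,1)$ such that $|\Phi^k(x)|\le C\beta^{2k}|x|$ for all $k$ and all $x$ near $0$.
\end{lemma}
\begin{proof}
Let $(y,v)$ solve the model at a nonzero point $x\in K$. Lemma \ref{key} with $s=1$ gives $Q(y)\le\ip{x}{H(v)x}-\mu|y-x|^2$. If $y=x$, the right side is $\mu\ip{p}{y}=0$, contradicting (\ref{qg}). Hence $Q(T(x))<Q(x)$. By compactness and homogeneity, $Q\circ T\le\gamma Q$ on $K$ for some $\gamma<1$. Since $T$ takes its values in $K$, some power of $T$ satisfies $|T^j(x)|\le|x|/4$ on $\R^n$. Lemmas \ref{stable} and \ref{approx} give $\Phi^j(x)=T^j(x)+o(|x|)$, so $|\Phi^j(x)|\le|x|/2$ near $0$. The claim follows.
\end{proof}

A different choice of $s$ produces a Lyapunov function for directions. For $x\ne0$, let $\underline r(x)$ and $\bar r(x)$ be the least and greatest values of $\ip{x}{A(v)x}/|x|^2$ over $v\in\Lambda$, and define
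\[
r(x)=\max\big\{\underline r(x),\ \min\{\half,\bar r(x)\}\big\}.
\]
This is the point of $[\underline r(x),\bar r(x)]$ nearest to $\half$. The function $r$ is Lipschitz on the unit sphere, and $a\le r<1$ on $K\setminus\{0\}$. Notice that {\em all three terms in (\ref{gain}) are nonnegative when $s=r(x)$ or $s=\half$.}

\begin{lemma}\label{mono}
There is a constant $\kappa>0$ with the following property. If $(y,v)$ solves the model at a unit vector $x\in K$, then $|y|\ge a$ and $r(y)\ge r(x)$. If in addition $r(x)>\half$ or $r(y)<\half$, then $r(y)\ge r(x)+\kappa\Gamma_{r(x)}$.
\end{lemma}
\begin{proof}
We have $|y|\ge\ip{x}{y}\ge\ip{x}{A(v)x}\ge a$. Put $s=r(x)$, and choose $\kappa>0$, independent of $x$, with $\kappa\le s/|y|^2$. If $s>\half$, then $q^s_{v'}(x)\ge0$ for every $v'\in\Lambda$, so Lemma \ref{key} gives $r(y)\ge\underline r(y)\ge s+\kappa\Gamma_s$. If $s\le\half$, then $q^s_{v'}(x)\ge0$ for some $v'$. The lemma then gives $\bar r(y)\ge s+\kappa\Gamma_s$, so $r(y)\ge\min\{\half,s+\kappa\Gamma_s\}$.
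\end{proof}

Where $r=\half$, this lemma gives no strict increase. There we use the case $s=\half$ of Lemma \ref{key}. Abbreviating $q_i=q^{1/2}_{v^i}$, it reads
\begin{equation}\label{double}
q_i(2T(x))\ge q_i(x)+2\Gamma_{1/2}\qquad(x\in K,\ i=1,\ldots,N).
\end{equation}
Thus $2T$ increases all the forms $q_i$ at once. Indeed, when $K$ is a subspace, $2T$ acts on $K$ as a unit step of multiobjective steepest ascent \cite{FS} for these forms.

\section{Semi-algebraic tools}

We use the basic facts of semi-algebraic geometry from \cite{BCR}. Let $\Sigma$ be the set of eigenvalues $\lambda$ of those eigenpairs $(w,v)$ for which $\lambda$ is an endpoint of $I(w)$. This set does not depend on $\mu$, and the following lemma does not use (\ref{qg}).

\begin{lemma}\label{finite}
The set $\Sigma$ is finite.
\end{lemma}
\begin{proof}
Otherwise, being semi-algebraic, $\Sigma$ contains an open interval. After shrinking the interval, we can choose corresponding eigenpairs $(w(\lambda),v(\lambda))$ such that $w(\cdot)$ is smooth and $v(\lambda)$ is a strictly positive convex combination of a fixed set of vertices. Since $\lambda$ is an endpoint of $I(w(\lambda))$, each of those vertices satisfies $\ip{w(\lambda)}{H(v^i)w(\lambda)}=\lambda$. Differentiate at a point $\lambda_0$ and average. Since $|w(\cdot)|\equiv1$, we obtain
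\[
1=2\ip{p_0}{w'(\lambda_0)},\quad\mbox{where } p_0=\big(H(v(\lambda_0))-\lambda_0I\big)w(\lambda_0)\in K^+.
\]
But $\ip{p_0}{w(\cdot)}$ is nonnegative and vanishes at $\lambda_0$, so its derivative there is zero.
\end{proof}

Next come two inequalities of \L ojasiewicz type. The reduction to a curve of minimizers in their proof is standard; compare \cite{Kur}.

\begin{lemma}\label{loj}
In each case below there are numbers $\eta,C>0$ and $\theta\in[\half,1)$ such that the stated inequality holds for all solutions of the model at the points indicated.
\begin{itemize}
\item[{\rm(a)}] Given $\rho\ne\half$, we have $|r(x)-\rho|^\theta\le C\,\Gamma_{r(x)}^{1/2}$ at all unit vectors $x\in K$ with $|r(x)-\rho|\le\eta$.
\item[{\rm(b)}] Given real numbers $R,\ell_1,\ldots,\ell_N$, put $f_i=\ell_i-q_i$. Then $(\min_if_i(x))^\theta\le C\,\Gamma_{1/2}^{1/2}$ at all $x\in K$ such that $|x|\le R$ and $0\le f_i(x)\le\eta$ for every $i$.
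\end{itemize}
\end{lemma}
\begin{proof}
Write $v=\sum_i\pi_iv^i$, with $\pi$ in the unit simplex. In case (a), put $s=r(x)$, $\phi=|r(x)-\rho|$, and initially $\eta=|\rho-\half|/2$. In case (b), put $s=\half$ and $\phi=\min_if_i(x)$; we choose the initial $\eta$ below. Let $\Gamma=\Gamma_s$. In either case the triples $(x,y,\pi)$ under consideration form a compact semi-algebraic set $X$, on which $\phi$ and $\Gamma$ are continuous, nonnegative, and semi-algebraic.

It suffices to prove that, along any analytic arc in $X$ on which $\phi$ vanishes at $t=0$,
\begin{equation}\label{goal}
\phi\le C(t\,\Gamma^{1/2}+\Gamma)\quad\mbox{for small }t>0.
\end{equation}
To see this, suppose $\phi$ takes arbitrarily small positive values, since otherwise we need only shrink $\eta$. Apply the curve selection lemma to the set of points where $\phi>0$ and where $\Gamma$ is minimal on the corresponding level set of $\phi$. Along the resulting arc, $\phi$ has order $t^M$ for some integer $M\ge1$. Then (\ref{goal}) gives $\phi^\theta\le C\Gamma^{1/2}$ with $\theta=\max\{\half,1-1/M\}$. The arc meets every small positive level of $\phi$, so the result follows after shrinking $\eta$.

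Any function $g$ analytic at $0$ satisfies $t|\dot g|\le C|g|$ for small $t>0$. If also $g(0)=0$ and $g\ge0$ for $t>0$, then $g\le2t\dot g$. Consider an analytic arc of solutions with $x(t)\in K$. Apply the first fact to $g=\ip{b}{x(t)}\ge0$, for each of finitely many generators $b$ of $K^+$. We obtain $t|\ip{p}{\dot x}|\le C\ip{p}{x}$, and hence
\begin{equation}\label{arc}
t\,|\ip{A(v)x-sx}{\dot x}|=t\,|\ip{y-sx-p}{\dot x}|\le C(t\,\Gamma^{1/2}+\Gamma).
\end{equation}

(a) Let $R_i=\ip{x}{A(v^i)x}$. On $X$ we have $r=\min_iR_i$ if $\rho>\half$, and $r=\max_iR_i$ if $\rho<\half$. So for small $t\ge0$ the function $r$ agrees with one fixed $R_j$, and $\sum_i\pi_i|R_i-r|=|q_v^s(x)|\le C\Gamma$. Therefore
\[
\phi\le2t|\dot r|\le2t\Big|\sum_i\pi_i\dot R_i\Big|+2\sum_i\pi_i\,t|\dot R_i-\dot r|\le2t\Big|\sum_i\pi_i\dot R_i\Big|+C\Gamma.
\]
Since $\ip{x}{\dot x}=0$, we have $\sum_i\pi_i\dot R_i=2\ip{A(v)x-sx}{\dot x}$, and (\ref{arc}) gives (\ref{goal}).

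(b) Now (\ref{arc}) bounds $t|\sum_i\pi_i\dot f_i|$. We first claim that, for small enough $\eta$,
\begin{equation}\label{weights}
\sum_i\pi_if_i\le\Gamma^{1/2}\quad\mbox{on }X.
\end{equation}
If not, curve selection gives an arc along which (\ref{weights}) fails for $t>0$, while every $f_i$ is nonnegative and vanishes at $t=0$. Then $\Gamma\to0$, so for small $t$ we reach the contradiction
\[
\sum_i\pi_if_i\le2t\sum_i\pi_i\dot f_i\le C(t\,\Gamma^{1/2}+\Gamma)\le\Gamma^{1/2}.
\]

Fix such an $\eta$, and take an arc in $X$ on which $\phi$ vanishes at $t=0$. Let $Z$ be the set of indices $i$ for which $f_i$ vanishes at $t=0$. For $i\notin Z$, inequality (\ref{weights}) gives $\pi_i\le C\Gamma^{1/2}$. Since $\phi=O(t)$ and each $\dot f_i$ is bounded,
\[
\phi\le\sum_{i\in Z}\pi_if_i+\phi\sum_{i\notin Z}\pi_i
\le2t\sum_{i\in Z}\pi_i\dot f_i+Ct\,\Gamma^{1/2}
\le2t\sum_{i=1}^N\pi_i\dot f_i+Ct\,\Gamma^{1/2}.
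\]
Once more, (\ref{arc}) gives (\ref{goal}).
\end{proof}

Our last tool is the usual finite length argument \cite{ABS}, allowing geometric errors.

\begin{lemma}\label{length}
Let $\beta\in(0,1)$ and $\theta\in[\half,1)$. Suppose $\phi_k\to0$, $g_k\ge0$, and, for large $k$,
\[
\phi_{k+1}\le\phi_k-g_k^2+C\beta^k,\qquad\max\{\phi_k,0\}^\theta\le Cg_k.
\]
Then $\sum_kg_k<\infty$.
\end{lemma}
\begin{proof}
Put $\psi_k=\phi_k+(C+1)\beta^k/(1-\beta)$ and $\gamma_k=(g_k^2+\beta^k)^{1/2}$. For large $k$ we have $\psi_k-\psi_{k+1}\ge\gamma_k^2$, so $\psi_k$ decreases strictly to zero. Also $\psi_k^\theta\le C'\gamma_k$ for some constant $C'$. By concavity,
\[
\gamma_k\le C'\psi_k^{-\theta}(\psi_k-\psi_{k+1})\le\frac{C'}{1-\theta}\big(\psi_k^{1-\theta}-\psi_{k+1}^{1-\theta}\big),
\]
and the right side is summable.
\end{proof}

\section{Main result}

We can now prove the selection rule. Whenever $x_k\ne\bar x$, write $w_k=(x_k-\bar x)/|x_k-\bar x|$.

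\begin{theorem}\label{main}
Suppose Assumption \ref{blanket} holds and $\mu>L$. Then the iterates converge to $\bar x$ from every nearby starting point, and any prox-linear sequence with $x_k\to\bar x$ is of one of two types.
\begin{itemize}
\item[{\rm(Q)}] $|x_{k+1}-\bar x|=O(|x_k-\bar x|^2)$. If the sequence never reaches $\bar x$, then every cluster point $(w,v)$ of $(w_k,v_k)$ satisfies $v\in\Lambda$ and $\ip{w}{H(v)w}=\min I(w)$.
\item[{\rm(L)}] There is a number $\lambda\in(0,L]$, belonging to the finite set $\Sigma\cup\{\mu/2\}$, such that every cluster point of $(w_k,v_k)$ is a preferred eigenpair with eigenvalue $\lambda$, and
\[
\frac{|x_{k+1}-\bar x|}{|x_k-\bar x|}\ \to\ \rho:=1-\frac\lambda\mu.
\]
Moreover, unless $\lambda=\mu/2\in\Sigma$, the vectors $\rho^{-k}(x_k-\bar x)$ have a nonzero limit, so the directions $w_k$ converge.
\end{itemize}
\end{theorem}
\begin{proof}
Local convergence is Lemma \ref{linear}. In case (Q), Lemma \ref{approx} shows that $(0,v)$ solves the model at $w$, and (\ref{m2}) is then the stated conclusion. Assume from now on that convergence is not quadratic. Since $\Phi(0)=0$, no $x_k$ vanishes.

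{\em Step 1: reduction to the cone $K$.}
By Lemmas \ref{stable}, \ref{approx}, and \ref{mono}, there is a number $\delta>0$ such that $0<|x|\le\delta$ and $\dist(x,K)\le\delta|x|$ together imply
\begin{equation}\label{trap}
|\Phi(x)|\ge a|x|/2\quad\mbox{and}\quad\dist(\Phi(x),K)\le C|\Phi(x)|^2.
\end{equation}
We know $\dist(x_{k+1},K)=O(|x_k|^2)$, while $|x_{k+1}|/|x_k|^2$ is unbounded. Hence (\ref{trap}) applies to $x_k$ for infinitely many $k$, and by induction for all large $k$. We consider only such $k$.

The points $\xi_k=\Pi_Kx_k$ satisfy $|\xi_k-x_k|=O(|x_k|^2)$. By Lemmas \ref{stable}, \ref{approx}, and \ref{linear},
\begin{equation}\label{pseudo}
|\xi_{k+1}-T(\xi_k)|\le C|x_k|^{1/2}|\xi_k|\le C\beta^k|\xi_k|.
\end{equation}
Put $r_k=r(\xi_k)$. Then $|r_{k+1}-r(T(\xi_k))|\le C|x_k|^{1/2}$, so Lemma \ref{mono} gives
\begin{equation}\label{almost}
r_{k+1}\ge r_k-C|x_k|^{1/2}.
\end{equation}
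Thus $r_k$ converges to some $\rho\ge a$, and $r_k\le\rho+C\beta^k$.

Set $z_k=\rho^{-k}\xi_k$ and $\lambda=\mu(1-\rho)$. We shall prove that
\begin{equation}\label{slow}
|z_{k+1}-z_k|=o(|z_k|),
\end{equation}
and that $(z_k)$ has a nonzero limit unless $\lambda=\mu/2\in\Sigma$. The theorem then follows. Indeed, (\ref{slow}) gives the limiting ratio, and shows that $T(w)=\rho w$ at each cluster point $(w,v)$. By Lemma \ref{approx} and (\ref{fixed}), $(w,v)$ is a preferred eigenpair with eigenvalue $\lambda$. Finally, if $\lambda\ne\mu/2$, then $\lambda$ is an endpoint of $I(w)$.

{\em Step 2: the case $\rho\ne\half$.}
Let $g_k^2$ be the gain $\Gamma_{r_k}$ of some solution of the model at $\xi_k/|\xi_k|$. Both $r_k$ and $r(T(\xi_k))$ tend to $\rho$, so Lemmas \ref{mono} and \ref{loj}(a) give
\[
r_{k+1}\ge r_k+\kappa g_k^2-C\beta^k,\qquad|r_k-\rho|\le|r_k-\rho|^\theta\le Cg_k.
\]
Lemma \ref{length}, with $\phi_k=(\rho-r_k)/\kappa$, shows that $\sum g_k<\infty$. By (\ref{gain}) and (\ref{pseudo}),
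\[
|z_{k+1}-z_k|\le C\big(g_k+|r_k-\rho|+\beta^k\big)|z_k|.
\]
The coefficients on the right are summable, so $(z_k)$ has a nonzero limit, and (\ref{slow}) holds.

{\em Step 3: proof of (\ref{slow}) when $\rho=\half$.}
Now let $g_k^2$ be the gain $\Gamma_{1/2}$ of some solution of the model at $z_k$. From (\ref{gain}), (\ref{double}), and (\ref{pseudo}),
\begin{align}
q_i(z_{k+1})&\ge q_i(z_k)+g_k^2-C\beta^k|z_k|^2\qquad(i=1,\ldots,N),\label{h1}\\
|z_{k+1}-z_k|&\le2g_k+C\beta^k|z_k|.\label{h2}
\end{align}
The sequence $(z_k)$ may be unbounded, so we first control the error terms. Fix $k$, and for $l\ge k$ put $S_l=|z_k|^2+\sum_{j=k}^l\beta^j|z_j|^2$. Since $\underline r(z_l)\le r_l\le\half+C\beta^l$, some index $i$ has $q_i(z_l)\le C\beta^l|z_l|^2$. Summing (\ref{h1}) for this index gives $\sum_{j=k}^{l-1}g_j^2\le CS_l$. Then (\ref{h2}) and the Cauchy-Schwarz inequality give $|z_l|^2\le C(l-k+1)S_l$. The constants are independent of $k$ and $l$, so
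\[
S_l-|z_k|^2\le CS_l\sum_{j\ge k}(j-k+1)\beta^j\le C\beta^kS_l.
\]
For all large $k$ we conclude that $S_l\le2|z_k|^2$ for every $l\ge k$. Hence
\[
\sum_{j\ge k}\beta^j|z_j|^2\le C\beta^k|z_k|^2\quad\mbox{and}\quad\sum_jg_j^2<\infty.
\]
By (\ref{h1}), each sequence $q_i(z_k)$ therefore has a limit $\ell_i\in(-\infty,+\infty]$, and
\begin{equation}\label{h3}
q_i(z_k)+g_k^2\le\ell_i+C\beta^k|z_k|^2.
\end{equation}

If $\liminf|z_k|>0$, then $g_k=o(|z_k|)$. If $\liminf|z_k|=0$, then every $\ell_i$ is zero, and (\ref{h3}) gives
\[
\bar r(z_k)-\half+g_k^2/|z_k|^2\le C\beta^k.
\]
Since $\bar r(z_k)\ge r_k\to\half$, we again obtain $g_k=o(|z_k|)$, and also $\bar r(z_k)\to\half$. In both cases (\ref{h2}) yields (\ref{slow}).

{\em Step 4: convergence when $\rho=\half$ and $\mu/2\notin\Sigma$.}
We now know that every cluster point $(w,v)$ is an eigenpair with eigenvalue $\mu/2$. If $\liminf|z_k|=0$, then $\bar r(w)=\half$ by Step 3. If $|z_k|\to\infty$ along a subsequence, then a cluster point along that subsequence has $\underline r(w)\ge\half$, because each sequence $q_i(z_k)$ is bounded below. Either way $\mu/2$ would be an endpoint of $I(w)$, which we have excluded.

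So $(z_k)$ is bounded and bounded away from zero, and each $\ell_i$ is finite. By (\ref{h1}) and Lemma \ref{loj}(b), Lemma \ref{length} applies to $\phi_k=\min_i(\ell_i-q_i(z_k))$. Hence $\sum g_k<\infty$, and $(z_k)$ converges by (\ref{h2}).
\end{proof}

The exception in (L) can arise for only finitely many values of $\mu$. It affects neither the selection rule nor the existence of the rate.

For the first corollary, suppose $K\ne\{0\}$ and define
\[
\underline\sigma=\min_{w\in K,\,|w|=1}\min I(w),\qquad\bar\sigma=\min_{w\in K,\,|w|=1}\max I(w).
\]

\begin{corollary}\label{rate}
Under the hypotheses of Theorem \ref{main}, let $\lambda^*$ be the point of $[\underline\sigma,\bar\sigma]$ nearest to $\mu/2$. Every sequence of type {\rm(L)} has rate at most $\rho^*=1-\lambda^*/\mu$. The rate equals $\rho^*$ for all starting points in some open set whose closure contains $\bar x$.
\end{corollary}
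\begin{proof}
The maximum of $r$ over unit vectors in $K$ is
\[
\max\big\{1-\bar\sigma/\mu,\ \min\{\half,1-\underline\sigma/\mu\}\big\}=\rho^*,
\]
so $\rho=\lim r_k\le\rho^*$. Let $w^*$ attain this maximum. Then $r(T(w^*))=\rho^*$, by Lemma \ref{mono}. If $|x_0|$ and $|w_0-w^*|$ are small, (\ref{trap}) applies at every iterate. The sequence is then of type (L), and (\ref{almost}) holds for all $k\ge1$ with a constant independent of $x_0$. By Lemma \ref{linear}, $\rho\ge r_1-C|x_0|^{1/2}$. This bound tends to $\rho^*$ as $x_0\to0$ and $w_0\to w^*$. Only finitely many rates are possible, so $\rho=\rho^*$ once $|x_0|$ and $|w_0-w^*|$ are small enough.
\end{proof}

In particular, the worst-case rate is exactly $\half$ for every $\mu>L$ in the interval $[2\underline\sigma,2\bar\sigma]$.

We turn to convergence of the multipliers. The sets $\Lambda$ and $K$ depend only on first-order data, so varying the second derivative $B$ leaves the degeneracy intact.

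\begin{corollary}\label{generic}
Fix $h$, $\bar x$, $c(\bar x)$, $J$, and $\mu$. For Lebesgue almost every $B$, the following holds for every map $c$ that has these data and satisfies the hypotheses of Theorem \ref{main}. Along any sequence of type {\rm(L)}, the multipliers $v_k$ converge to some $\bar v\in\Lambda$, provided that
\begin{itemize}
\item[{\rm(i)}] $\rho\ne\half$, as is automatic when $\mu>2L$; or
\item[{\rm(ii)}] $2\dim\Lambda\le2+\dim(K\cap-K)$, as is automatic when $\Lambda$ is a segment.
\end{itemize}
The closed sets revealed are then exactly those containing $(c(\bar x),\bar v)$.
\end{corollary}
\begin{proof}
Multiplying $B$ by a positive scalar multiplies $\Sigma$ by the same scalar. By Lemma \ref{finite}, the semi-algebraic set of those $B$ with $\mu/2\in\Sigma$ meets each ray in finitely many points, so it is null. We discard it, and then $w_k$ converges to some $w$.

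Suppose $(v_k)$ has distinct cluster points $v$ and $v'$. Let $E$ be the span of the face of $K$ containing $w$ in its relative interior. Any vector in $K^+$ orthogonal to $w$ is orthogonal to $E$, so
\begin{equation}\label{two}
\Pi_EH(v)w=\Pi_EH(v')w=\lambda w.
\end{equation}

If $\rho\ne\half$, then $\lambda$ is an endpoint of $I(w)$. The multipliers attaining it form a face $F$ of $\Lambda$ containing $v$ and $v'$. Let $V=\spn(F-F)$, and define $\Psi_B\colon E\setminus\{0\}\to V$ by $\Psi_B(u)=\Pi_VB[u,u]$. Then $\Psi_B(w)=0$. By (\ref{two}), the range of $\nabla\Psi_B(w)$ is orthogonal to the nonzero vector $v-v'\in V$, so $0$ is a critical value of $\Psi_B$. However, $(B,u)\mapsto\Psi_B(u)$ is a submersion. By the parametric Sard theorem, $0$ is a regular value for almost every $B$, for each of the finitely many pairs $(E,V)$.

Now suppose $\rho=\half$ and (ii) holds. Put $d=\dim\Lambda$ and $e=\dim E$. Since $E\supset K\cap-K$, we have $e\ge2d-2$. By (\ref{two}), the equation $\Pi_EH(\cdot)w=(\mu/2)w$ holds on the whole line through $v$ and $v'$. That line therefore misses the origin, so $v$ and $v'$ are linearly independent. For a given such line and a given $w$, (\ref{two}) thus imposes $2e$ independent affine conditions on $B$. Lines in the affine span of $\Lambda$ form a family of dimension $2d-2$, and unit vectors in $E$ form one of dimension $e-1$. The offending $B$ therefore lie in a semi-algebraic set of codimension at least $2e-(2d-2)-(e-1)\ge1$.
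\end{proof}

\section{A converse}

The next result shows that second-order data impose no further restriction on the multipliers selected along a given direction.

\begin{theorem}\label{converse}
Suppose Assumption \ref{blanket} holds and $\mu>L$. Let $(w,\bar v_k)$ be any sequence of preferred eigenpairs with a common direction $w$, and hence a common eigenvalue $\lambda=\mu(1-\rho)$. Then there is a map $\tilde c$, satisfying Assumption \ref{blanket} and agreeing with $c$ to second order at $\bar x$, that has a prox-linear sequence, defined for large $k$, with
\[
x_k=\bar x+\rho^kw+O(\rho^{2k}),\qquad v_k=\bar v_k+O(\rho^k).
\]
\end{theorem}
\begin{proof}
Put $t_k=\rho^k$, $b=(\rho-\half)B[w,w]$, and $g_k=\lambda w-H(\bar v_k)w$. The vectors $g_k$ are bounded, lie in $-K^+$, and are orthogonal to $w$. Consider the linear program
\[
\max\{\ip{v}{b}:v\in D,\ J^*v=g\},
\]
whose feasible region is bounded for every $g$. When $g=0$, each $\bar v_k$ is optimal, since $(w,\bar v_k)$ is preferred. The polyhedron $J^*D$ contains $0$ and generates the cone $-K^+$, so it coincides with that cone near $0$. Hence the program is feasible for $g=t_kg_k$ when $k$ is large. The solution set of a linear program is Lipschitz in the right-hand side \cite{MS}, so this program has a solution $v_k=\bar v_k+O(t_k)$.

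By optimality, some vector $b+J\zeta_k$ lies in the normal cone $N_D(v_k)$. There are finitely many such cones, so we can choose the $\zeta_k$ from a finite set. Also $Jw\in N_D(v_k)$, because $w\in K$ and $\ip{v_k}{Jw}=0$. Define
\[
x_{k+1}=t_{k+1}w+t_k^2\zeta_k,\qquad u_k=Jx_{k+1}+t_k^2b.
\]
Then $u_k\in N_D(v_k)$, so $v_k\in\partial h(u_k)$. Expanding as in (\ref{taylor}) and (\ref{a1}), we find
\begin{align*}
\Delta_k&:=u_k-c(x_k)-\nabla c(x_k)(x_{k+1}-x_k)=O(t_k^3),\\
e_k&:=\nabla c(x_k)^*v_k+\mu(x_{k+1}-x_k)=O(t_k^2).
\end{align*}

It remains to remove these residuals. The vectors $v_k$ stay away from zero, since $\ip{w}{H(\bar v_k)w}=\lambda>0$. Define affine maps
\[
\alpha_k(x)=\Delta_k-\ip{e_k}{x-x_{k+1}}\,v_k/|v_k|^2.
\]
Take a smooth function $\chi$, supported in the unit ball and equal to one near $0$, and set
\[
\tilde c(x)=c(x)+\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{\delta t_k}\Big)\alpha_k(x).
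\]
For small $\delta>0$ and large $k_0$, the summands have disjoint supports that avoid $0$. The $j$th derivative of the $k$th summand is $O(t_k^{3-j})$ for $0\le j\le3$. The sum therefore has a Lipschitz second derivative and vanishes to second order at $0$. Near $x_k$ we have $\tilde c=c+\alpha_k$, so (\ref{opt}) holds for $\tilde c$, with linearized value $u_k$.
\end{proof}

For instance, take $n=1$, let $h$ be the maximum function on $\R^3$, and let $c_i(x)=\half\sigma_ix^2$ with $0<\sigma_1<\sigma_2<\mu/2<\sigma_3<\mu$. The preferred multipliers for $w=1$ fill a segment, so a higher-order perturbation makes $(v_k)$ oscillate. This happens for an open set of second derivatives. Hence the proviso in Corollary \ref{generic} cannot simply be dropped.

\section{Examples and sharpness}\label{sec:examples}

We begin with the example that prompted our question.

\begin{Exa}[Two circles]
{\rm
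In \cite[Example 6.1]{LW},
\[
c(x)=\big(-x_1,\ x_1^2+x_2^2-1,\ (x_1+1)^2+x_2^2-4\big),
\]
and $h(c)$ equals $c_1$ if $c_2,c_3\le0$ and $+\infty$ otherwise. At $\bar x=(1,0)$ we have $K=\{0\}\times\R$, and the multipliers are
\[
v(\alpha)=\Big(1,\frac\alpha2,\frac{1-\alpha}4\Big),\quad\mbox{with }H(v(\alpha))=\frac{1+\alpha}2I\qquad(0\le\alpha\le1).
\]
Thus $L=1$ and $I(w)=[\half,1]$. The actively sufficient sets listed in \cite{LW} are $G^2$, $G^3$, and $G^4$. They contain $(c(\bar x),v(\alpha))$ for $\alpha=1$, for $\alpha=0$, and for all $\alpha$, respectively.

Lewis and Wright start on the axis $x_2=0$, and find that $G^3$ and $G^4$ are revealed but $G^2$ is not. This is case (Q), in which curvature is minimized. Now let $\mu>1$ and start near $\bar x$, anywhere off the axis. Each step multiplies the second coordinate by $1-2(v_2+v_3)/\mu$, which stays away from zero, so we are in case (L). The selection rule gives
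\[
v_k\to v\big(\min\{\mu-1,1\}\big),\qquad\rho=\max\{\half,\,1-1/\mu\}.
\]
For $1<\mu<2$, only $G^4$ is revealed. For $\mu\ge2$, the method reveals $G^2$ and $G^4$ but not $G^3$, reversing the behavior on the axis.
}
\end{Exa}

For the next two constructions, $h$ is the maximum function on $\R^2$ and $c_i(x)=\half\ip{x}{H_ix}$, with $H_1$ and $H_2$ positive definite. Then $\bar x=0$, $K$ is the whole space, and $\Lambda$ is the unit simplex. The conditions (\ref{opt}) coincide exactly with the model (\ref{model}).

\begin{theorem}\label{chaos}
Let $0<\epsilon\le1/12$, and let $u_1,u_2\in\R^2$ be unit vectors at an angle of $45^\circ$. Set $H_i=I+\epsilon u_iu_i^T$ and $\mu=1+\epsilon/20$, so that $\mu<L=1+\epsilon<(1+\epsilon)\mu$. Then the iterates converge linearly to $0$ from every starting point, yet the following hold.
\begin{itemize}
\item[{\rm(a)}] For a nonempty open cone of starting points, $v_k$ alternates forever between the two vertices of $\Lambda$.
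\item[{\rm(b)}] Every infinite sequence of vertices of $\Lambda$ is the multiplier sequence for some nonzero starting point.
\end{itemize}
These properties persist under small perturbations of $H_1$ and $H_2$.
\end{theorem}
\begin{proof}
The matrices $A_i=I-H_i/\mu=(\epsilon/\mu)(I/20-u_iu_i^T)$ have norm at most $\epsilon$, which gives convergence. Let $\{i,j\}=\{1,2\}$. If $\ip{(A_j-A_i)x}{2A_ix-x}>0$, then the step from $x$ leads to $A_ix$, and its only multiplier is the $i$th vertex. For a unit vector $x$, this inequality follows from
\begin{equation}\label{pick}
\ip{u_j}{x}^2-\ip{u_i}{x}^2>2\epsilon.
\end{equation}

We work with lines through the origin. Let $U_i$ and $W_i$ consist of the lines making an angle of at most $15^\circ$ with $u_i$ and with $u_i^\perp$, respectively. These four closed arcs are disjoint. If $x$ is at angle $\vartheta$ from $u_1$, measured towards $u_2$, then
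\[
\ip{u_2}{x}^2-\ip{u_1}{x}^2=\sin(2\vartheta-45^\circ)/\sqrt2.
\]
This exceeds $0.18>2\epsilon$ for $30^\circ\le\vartheta\le105^\circ$. Using symmetry for the other index, we see that (\ref{pick}) holds on $U_j\cup W_i$.

The invertible map $A_i$ divides the tangent of the angle between a line and $u_i$ by $19$. Since $\tan75^\circ<19\tan15^\circ$, it maps the closure of the complement of $W_i$ into the interior of $U_i$. In particular $A_iU_j\subset U_i$, which proves (a). Also $A_i^{-1}(W_1\cup W_2)\subset W_i$. Given any indices $i_0,i_1,\ldots$, the compact sets $A_{i_0}^{-1}\cdots A_{i_{k-1}}^{-1}W_{i_k}$ are therefore nonempty and nested. Starting on a line in their intersection, the $k$th iterate lies on a line in $W_{i_k}$, which proves (b). All the estimates are strict on compact sets, so they survive small perturbations.
\end{proof}

Consequently neither Theorem \ref{main} nor Corollary \ref{generic} holds under a condition $\mu>\gamma L$, for any $\gamma<1$. Two shorter examples account for the remaining exceptions.

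\begin{Exa}[An exceptional parameter]
{\rm
Let $\mu=2$, and let $H_1,H_2$ be the matrices $I+\half M_{\pm1}$, where $M_\tau x=(x_1+\tau x_2,\ \tau x_1)$. Then $L=(5+\sqrt5)/4<\mu$. The model selects the $\tau\in[-1,1]$ minimizing $|M_\tau x|$, namely $\tau=-x_1x_2/|x|^2$. Hence
\[
2\Phi(x)=\big((1-s/2)x_1,\ (1+s/2)x_2\big),\quad\mbox{where }s=x_1^2/|x|^2.
\]
Start off the axes, and let $s_k$ be the successive values of $s$. If $\sum s_k$ were finite, both coordinates of $2^kx_k$ would have nonzero limits, contradicting $s_k\to0$. So the second coordinate of $2^kx_k$ is unbounded while the first is bounded, and therefore $s_k\to0$. Here $\rho=\half$, but $\rho^{-k}|x_k|\to\infty$.
}
\end{Exa}

\begin{Exa}[Oscillation in case (Q)]
{\rm
Let $h$ be the $\ell_1$ norm on $\R^3$, and let $c(x)=(x_1+x_2^2,\ x_2+x_1^2,\ x_1^2-x_2^2)$. At $\bar x=0$ we have $K=\{0\}$ and $\Lambda=\{(0,0)\}\times[-1,1]$. Near $0$ the first two components of the subproblem multiplier are small, so the first two linearized components of $c$ vanish. Thus $\Phi(x)=(x_2^2,x_1^2)+O(|x|^3)$, and the third linearized component is $x_2^2-x_1^2+O(|x|^3)$. Small nonzero iterates therefore pass back and forth between the cones $|x_2|\le|x_1|/2$ and $|x_1|\le|x_2|/2$. The third component of $v_k$ alternates between $-1$ and $1$, for every $\mu>0$.
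}
\end{Exa}

We have not settled whether the directions $w_k$ always converge when $\lambda=\mu/2\in\Sigma$. Nor have we treated nonpolyhedral outer functions, such as the maximum eigenvalue. For those, the curvature of $h$ would enter the model, and Lemma \ref{key} would need a replacement.

\end{document}
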